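\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newenvironment{prf}{\par\noindent\textbf{Proof.~}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\states}{\mathbb S}
\newcommand{\actions}{\mathbb A}
\newcommand{\G}{\mathbb G}
\newcommand{\M}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\low}{{\mathrm{low}}}
\newcommand{\up}{{\mathrm{up}}}

\begin{document}

\title{Sharp Rate Conditions for Converse Lyapunov Theorems\\ and Feedback Stabilization in Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that some policy steers a controlled Markov chain to a goal set in mean, or in another fixed moment. We ask whether the chain can be stabilized in the same sense by feedback. For chains with a weakly continuous kernel and a compact action space, the answer depends on the rate at which the moment decays. A rate guarantees a control Lyapunov function with convex lower bounds, and a stabilizing static feedback, if and only if it is summable. For every other rate, there is a chain that no feedback makes even stable in mean. Here a feedback may use randomization and memory, and stability is required uniformly over the contents of the memory. A rate guarantees a static feedback with a $\KL$ estimate if and only if it is exponential. On compact state spaces, feedback stabilization extends beyond summability. Every rate $o(1/(t\log\log t))$ guarantees a randomized feedback with memory that satisfies a $\KL$ estimate, whereas the rate $1/(t\log\log t)$ does not guarantee stability.
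\end{abstract}

\section*{Notation}

\renewcommand{\arraystretch}{1.2}
\begin{center}
\begin{tabular}{|l|p{0.72\linewidth}|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$\states,\actions,\G,\M$ & State space, action space, goal set, memory space\\ \hline
$d(s)$ & Distance from $s$ to $\G$, raised to a fixed power $q>0$\\ \hline
$P_aL(s)$ & $\int L(s')\,p(\mathrm ds'\mid s,a)$\\ \hline
$H_t$ & History $(S_0,A_0,\dots,A_{t-1},S_t)$\\ \hline
$\E^\sigma_s,\ \PP^\sigma_s$ & Expectation and probability under a policy $\sigma$ with $S_0=s$\\ \hline
$\E[X;B]$ & Expectation of $X$ times the indicator of the event $B$\\ \hline
$\Kinf$ & Continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero\\ \hline
$\KL$ & Continuous $\beta(v,t)$ that vanish at $v=0$, increase strictly in $v$ and decrease to zero in $t$\\ \hline
$\lambda(t)$ & $\log\log(t+16)$\\ \hline
$r_*(t)$ & $1/\big((t+1)\lambda(t)\big)$\\ \hline
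\end{tabular}
\end{center}

\section{Introduction}

For deterministic systems, asymptotic controllability implies the existence of a control Lyapunov function and of a stabilizing feedback. This is due to Sontag \cite{Sontag83} and Clarke, Ledyaev, Sontag and Subbotin \cite{CLSS} in continuous time. The discrete-time case is treated by Kellett and Teel \cite{KT}. The speed of convergence plays no role in these results. Indeed, any $\KL$ estimate becomes exponential after a nonlinear rescaling of the distance \cite{Sontag98}, and the rescaled distance can then be summed along trajectories \cite{JW}.

For stochastic systems, converse theorems are available for properties of sample paths. Examples are recurrence \cite{ST}, asymptotic stability in probability \cite{THS} and $\omega$-regular specifications \cite{AGIR}. Complete certificates have also been found for long-run average costs \cite{KMSS}. For stability of moments, the classical converse theorem concerns exponential decay \cite[Chapter~5]{Khas}. Recent results that pass from controllability to mean-square stabilization concern linear systems \cite{LW,Sun}.

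The present work starts from the note of Osinenko and Yaremenko \cite{OY}. They apply the deterministic recipe to a policy that stabilizes in mean and arrive at a Lyapunov function with a concave lower bound. They point out that recovering a stabilizer requires a convex lower bound. They also suggest, for pathwise estimates, that a stochastic converse theorem must restrict the admissible convergence certificates.

We determine the restriction that is needed for stabilization in mean. The results hold for every fixed moment, for chains with a weakly continuous kernel and a compact action space. A feedback may be randomized and may have memory, in which case its estimates must be uniform over the memory.
\begin{itemize}
\item Controllability at a rate $r$ guarantees a control Lyapunov function with convex lower bounds exactly when $\sum_t r(t)<\infty$. The same condition is necessary and sufficient to guarantee a stabilizing feedback, or merely a stable one (Theorem~\ref{thm_sum}). Thus asymptotic controllability in mean does not imply feedback stabilization in mean.
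\item A static feedback with a $\KL$ estimate is guaranteed exactly when $r$ is exponential (Theorem~\ref{thm_exp}).
\item On compact state spaces, every rate $o(1/(t\log\log t))$ guarantees a randomized feedback with memory that satisfies a $\KL$ estimate (Theorem~\ref{thm_pos}). This range includes rates at which there may be no Lyapunov function. The statement fails if $o$ is replaced by $O$ (Theorem~\ref{thm_neg}).
\end{itemize}

The sufficiency parts of the first two items are applications of dynamic programming with non-negative costs \cite{Strauch,BS}. To our knowledge, the necessity parts and both halves of the third item are new. The obstruction is a time inconsistency in the sense of Strotz \cite{Strotz}: a plan can have a small expected error at its start and a large one conditionally on later observations. The feedback of Theorem~\ref{thm_pos} removes it by abandoning the plan at random, with an intensity given by the forecast error. Restarting is a familiar device for randomized algorithms \cite{LSZ}. Our analysis also borrows Lindley's queueing recursion \cite{Lindley}.

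\section{Background and problem statement}

A \emph{chain} consists of a controlled Markov chain $(\states,\actions,p)$ and a non-empty compact goal set $\G\subseteq\states$. The state space $\states$ is a closed subset of a Euclidean space, and the action space $\actions$ is a compact metric space. The transition kernel $p$ is weakly continuous, that is, $(s,a)\mapsto P_aL(s)$ is continuous for every bounded continuous $L$. We do not assume that $p$ has a density.

Fix $q>0$ and put $d(s):=\inf_{s'\in\G}\|s-s'\|^q$. The words ``in mean'' refer to $\E[d(S_t)]$, so $q=2$ gives the mean-square theory. A \emph{policy} is a sequence of Borel kernels that draw $A_t$ given the history $H_t$. A \emph{rate} is a non-increasing sequence $r(t)\in(0,1]$, $t\ge0$, that tends to zero.

\begin{dfn}\label{dfn_ctrl}
A chain is \emph{controllable in mean at the rate $r$} if there are a policy $\sigma$, a function $\alpha\in\Kinf$ and a finite non-decreasing function $C$ such that
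\begin{equation}\label{eqn_ctrl}
\E^\sigma_s[d(S_t)]\le\min\big\{\alpha(d(s)),\,C(d(s))\,r(t)\big\}\qquad\forall s\in\states,\ t\ge0 .
\end{equation}
\end{dfn}

Every estimate $\E^\sigma_s[d(S_t)]\le\beta(d(s),t)$ with $\beta\in\KL$ implies \eqref{eqn_ctrl} for some rate, for instance $r(t)=\sum_{j\ge1}2^{-j}\beta(j,t)/\beta(j,0)$. Conversely, the minimum in \eqref{eqn_ctrl} is at most the geometric mean of its two terms, so it has a $\KL$ majorant.

\begin{dfn}\label{dfn_fb}
A \emph{feedback} is a standard Borel space $\M$ together with a Borel kernel that draws the action and the next memory content, given the current state $s$ and memory content $m\in\M$. It is \emph{static} if $\M$ is a single point. Let $\E_{s,m}$ refer to the closed loop started at $(s,m)$, and put
\[
\bar d(s,t):=\sup_{m\in\M}\E_{s,m}[d(S_t)].
\]
The feedback is
\begin{itemize}
\item \emph{stable in mean} if for every $\eps>0$ there is $\delta>0$ such that $d(s)\le\delta$ implies $\bar d(s,t)\le\eps$ for all $t$;
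\item a \emph{mean stabilizer} if $\bar d(s,t)\le\kappa(d(s))$ for some $\kappa\in\Kinf$, and $\bar d(s,t)\to0$ as $t\to\infty$ for each $s$;
\item a \emph{uniform mean stabilizer} if $\bar d(s,t)\le\beta(d(s),t)$ for some $\beta\in\KL$.
\end{itemize}
\end{dfn}

For $q=1$ and $\G=\{0\}$, static uniform mean stabilizers are the notion used in \cite{OY}. The supremum over $m$ expresses that the estimate applies again at any later instant, conditionally on the past. Without this requirement there would be nothing to prove, since any policy can be implemented by storing the history.

\begin{dfn}\label{dfn_clf}
A \emph{mean control Lyapunov function} is a lower semicontinuous function $L$ on $\states$ such that
\begin{equation}\label{eqn_clf}
\kappa_\low(d)\le L\le\kappa_\up(d),\qquad \min_{a\in\actions}P_aL-L\le-\nu(d),
\end{equation}
where $\kappa_\low,\kappa_\up,\nu\in\Kinf$, and $\kappa_\low$ and $\nu$ are convex.
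\end{dfn}

We say that a rate \emph{guarantees} a property if every chain that is controllable in mean at this rate has the property. The \textbf{aim} is to find the rates that guarantee the objects of Definitions~\ref{dfn_fb} and~\ref{dfn_clf}.

\section{Results}

We use two published facts.
\begin{itemize}
\item \emph{Selection} \cite[Proposition~7.33]{BS}. If $F:\states\times\actions\to[0,\infty]$ is lower semicontinuous, then $\min_aF(s,a)$ is lower semicontinuous in $s$ and is attained at a Borel function $a=\pi(s)$. By weak continuity, this applies to $F(s,a)=P_aL(s)$ for every lower semicontinuous $L\ge0$.
\item \emph{Renewal theorem} \cite[Chapter~XIII]{Feller}. Suppose that the gaps between renewals are independent and identically distributed positive integers with infinite mean. Then the probability of a renewal at time $n$ tends to zero.
\end{itemize}

The first proposition collects the classical part of the argument.

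\begin{prp}\label{prp_dp}
\begin{enumerate}
\item[i)] A chain with a mean control Lyapunov function has a static deterministic mean stabilizer.
\item[ii)] Let \eqref{eqn_ctrl} hold, and let $\sum_t\gamma^tr(t)<\infty$ for some $\gamma\ge1$. Then there are a lower semicontinuous $L$ and $\kappa\in\Kinf$ such that
\begin{equation}\label{eqn_bellman}
d\le L\le\kappa(d),\qquad L=d+\gamma\min_aP_aL .
\end{equation}
\end{enumerate}
\end{prp}

\begin{prf}
i) Use a Borel minimizer of $P_aL$ as the feedback. Summing \eqref{eqn_clf} along the closed loop and applying Jensen's inequality gives
\[
\kappa_\low\big(\bar d(s,t)\big)\le\kappa_\up(d(s)),\qquad \sum_t\nu\big(\bar d(s,t)\big)\le L(s).
\]

ii) Put $L_0:=0$ and $L_{k+1}:=d+\gamma\min_aP_aL_k$. These functions are lower semicontinuous and increase to a limit $L\ge d$. By induction, $L_k(s)$ is at most the expectation of $\sum_{t<k}\gamma^td(S_t)$ under any policy started at $s$. Hence $L\le\psi(d)$, where
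\[
\psi(v):=\sum_t\gamma^t\min\{\alpha(v),C(v)r(t)\}.
\]
The function $\psi$ is finite and non-decreasing, and $\psi(v)\to0$ as $v\to0$ by dominated convergence. So it has a $\Kinf$ majorant. An increasing limit of lower semicontinuous functions commutes with minimization over a compact set. Together with monotone convergence, this gives the equation in \eqref{eqn_bellman}.
\end{prf}

In all counterexamples below, $\actions$ is finite, $\states$ is a countable closed subset of $[0,\infty)$, and $\G=\{0\}$. We specify a state by its value of $d$, and different states receive different values. Weak continuity then needs checking only at the accumulation points of $\states$. Remark~\ref{rem_interval} extends the examples to intervals.

\begin{thm}[Summable rates]\label{thm_sum}
For a rate $r$, the following are equivalent:
\begin{enumerate}
\item[i)] $\sum_tr(t)<\infty$;
\item[ii)] $r$ guarantees a mean control Lyapunov function;
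\item[iii)] $r$ guarantees a static deterministic mean stabilizer;
\item[iv)] $r$ guarantees a feedback that is stable in mean.
\end{enumerate}
Under i), one can take $\kappa_\low(v)=\nu(v)=v$.
\end{thm}

\begin{prf}
Proposition~\ref{prp_dp} with $\gamma=1$ gives i)$\Rightarrow$ii)$\Rightarrow$iii) and the last claim. Clearly iii) implies iv). It remains to refute iv) when $\sum_tr(t)=\infty$.

\emph{The chain.} For each level $\ell\ge1$, choose $N_\ell$ such that
\[
R_\ell:=\sum_{k=1}^{N_\ell}r(k+2)\ge\ell^3 .
\]
Choose integers $2\le M_1<M_2<\dots$ with $(\ell+1)/M_\ell\le r(N_\ell+2)/\ell$. Besides the absorbing goal, there are states $x_{\ell,k}$ and $y_{\ell,k}$ for $1\le k\le N_\ell$, and states $y_{\ell,0}$, with
\[
d(x_{\ell,k})\in\Big(\frac1{\ell+1},\frac1\ell\Big],\qquad d(y_{\ell,k})\in(\ell,\ell+1),\qquad d(y_{\ell,0})=\ell^2M_\ell .
\]
Whatever the action, $y_{\ell,k}$ moves to $y_{\ell,k-1}$, and $y_{\ell,0}$ moves to the goal. At $x_{\ell,k}$, the two actions work as follows.
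\begin{itemize}
\item \emph{Accept} leads to $y_{\ell,k}$ with probability $1/M_\ell$, and to the goal otherwise.
\item \emph{Decline} leads to $x_{\ell-1,j}$ with probability $r(j+2)/R_{\ell-1}$, for $1\le j\le N_{\ell-1}$. If $\ell=1$, it leads to the goal.
\end{itemize}
The only accumulation point is $0$. Both transition laws from $x_{\ell,k}$ converge weakly to the point mass at $0$ as $\ell\to\infty$. So the kernel is weakly continuous.

\emph{Controllability.} Let $\sigma$ decline at time $0$ and accept afterwards. Start at $x_{\ell+1,k}$. Then $d(S_0)$ and $d(S_1)$ are at most $1/\ell$. For $2\le t\le N_\ell+2$,
\[
\E[d(S_t)]\le\frac{\ell+1}{M_\ell}+\ell^2\,\frac{r(t)}{R_\ell}\le\frac{2r(t)}{\ell},
\]
and $d(S_t)=0$ for larger $t$. The other non-goal states have $d>1/2$, only finitely many of them lie in any bounded set, and each reaches the goal along a fixed finite path. Hence \eqref{eqn_ctrl} holds.

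\emph{No feedback is stable.} Suppose that some feedback is stable in mean. Choose $\ell_0\ge1$ such that $\bar d(x_{\ell,k},t)\le1$ for all $\ell>\ell_0$ and all $k,t$. If the feedback accepts with probability $\theta$ at $(x_{\ell,k},m)$, then $\E_{x_{\ell,k},m}[d(S_{k+1})]\ge\theta\ell^2$. So at a level $\ell>\ell_0$ it accepts with probability at most $\ell^{-2}$, whatever the memory contains. From any such level, it therefore declines all the way to level $\ell_0$ with probability at least $\prod_{j\ge2}(1-j^{-2})=1/2$. Thus
\[
\bar d(x_{\ell,1},\ell-\ell_0)\ge\frac1{2(\ell_0+1)}\qquad\forall\ell>\ell_0 .
\]
Since $d(x_{\ell,1})\to0$, this contradicts stability.
\end{prf}

The stabilizer in Theorem~\ref{thm_sum} need not converge uniformly on bounded sets. For static feedback, uniformity requires a much faster rate.

\begin{thm}[Exponential rates]\label{thm_exp}
A rate $r$ guarantees a static, possibly randomized, uniform mean stabilizer if and only if $r(t)=O(e^{-ct})$ for some $c>0$. In that case the stabilizer can be chosen deterministic.
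\end{thm}

\begin{prf}
If $r(t)=O(e^{-ct})$, apply Proposition~\ref{prp_dp}~ii) with $1<\gamma<e^c$. A Borel minimizer in \eqref{eqn_bellman} gives $\bar d(s,t)\le\gamma^{-t}\kappa(d(s))$.

Now let $r$ have no exponential bound. For each integer $T\ge2$, the sequence $2^Nr(NT+2)$ is unbounded in $N$, since otherwise monotonicity would give $r(t)=O(2^{-t/T})$. Choose $N=N_T\ge1$ with
\begin{equation}\label{eqn_NT}
2^Nr(NT+2)\ge T .
\end{equation}
Choose also distinct odd integers $M=M_T\ge T+1$.

\emph{The chain.} The states $0$ and $1$ both lead to $0$. For each $T\ge2$, there is a separate finite block with decision states $z_0,\dots,z_N$. The two actions matter only at $z_1,\dots,z_N$.
\begin{itemize}
\item \emph{Settle} leads from $z_n$ to a state with $d=2^nM$, and from there to the goal. At $z_0$, both actions settle.
\item \emph{Defer} leads from $z_n$ to $z_{n-1}$ in exactly $T$ steps, through $T-1$ intermediate states.
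\end{itemize}
The decision and intermediate states have $d\in(T,T+1)$. The block also has entry states $x_1,\dots,x_N,x_*$ with $1-1/T<d<1-1/(T+1)$. The state $x_n$ leads to $z_n$ with probability $2^{-n}/M$. The state $x_*$ leads to $z_N$ with probability $r(NT+2)/M$. With the remaining probability, entry states lead to the goal. The only accumulation point is $1$, and the kernel is weakly continuous there because $M_T\to\infty$.

\emph{Controllability.} From $x_n$, settle at once. Then $\E[d(S_t)]\le1$ for $t\le2$, and $d(S_t)=0$ afterwards. From $x_*$, always defer. Then $\E[d(S_t)]\le r(NT+2)\le r(t)$ for $1\le t\le NT+2$, and $d(S_t)=0$ afterwards. Every bounded set contains only finitely many other states, and each of them reaches the goal in bounded time. The goal is isolated and absorbing. Hence \eqref{eqn_ctrl} holds.

\emph{No static uniform stabilizer exists.} Suppose that a static feedback satisfies $\bar d(s,t)\le\beta(d(s),t)$ with $\beta\in\KL$. Take $T$ with $\beta(1,T+2)\le1/8$ and $T>2\beta(1,2)$. Let $\theta_n$ be the probability of settling at $z_n$ in block $T$, so $\theta_0=1$. Starting from $x_n$ gives
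\[
\tfrac12(1-\theta_n)\theta_{n-1}\le\bar d(x_n,T+2)\le\tfrac18 .
\]
By induction, $\theta_n\ge1/2$ for all $n$. Then \eqref{eqn_NT} gives $\bar d(x_*,2)\ge T/2>\beta(1,2)$, a contradiction.
\end{prf}

Both counterexamples use rare excursions to distant states. We now turn to compact state spaces, where such excursions are impossible.

Until the end of the proof of Theorem~\ref{thm_pos}, let $\states$ be compact and let \eqref{eqn_ctrl} hold with $r=o(r_*)$. We divide $d$ by a constant so that $d\le1$, and we take $C$ constant. Conditional expectations given $H_u$ are computed by running the policy forward from $H_u$. They are thus Borel functions defined on \emph{all} histories.

We first modify $\sigma$ so that it does not jump away from states that are extremely close to the goal.

\begin{prp}\label{prp_prep}
There are integers $W_1\ge2$ and $W_{i+1}\ge2W_i$, numbers $\delta_u>0$, a non-increasing sequence $\eps_t\to0$ and a policy $\sigma'$ with the following properties. Put $g_t:=1+\#\{i:W_i\le t\}$. Then
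\begin{align}
g_t^2\,\E^{\sigma'}_s[d(S_t)]&\le\eps_tr_*(t) &&\text{for all }s,t,\label{eqn_prep1}\\
\E^{\sigma'}[d(S_{u+1})\mid H_u]&\le\alpha(d(S_u)) &&\text{if $u=0$ or $d(S_u)\le\delta_u$}.\label{eqn_prep2}
\end{align}
\end{prp}

\begin{prf}
Since $r(\lfloor t/2\rfloor)=o(r_*(t))$, we can choose the $W_i$ so sparse that $g_t^3r(\lfloor t/2\rfloor)=o(r_*(t))$. For $u\ge1$, choose $\delta_u>0$ with $\alpha(\delta_u)\le2^{-u}W_u^{-2}$.

Let $\sigma'$ follow $\sigma$, but at each time $u\ge1$ with $d(S_u)\le\delta_u$ let it switch to a new copy of $\sigma$ started at $S_u$. A switch does not reset the index of $\delta_u$. Then \eqref{eqn_prep2} holds. Splitting according to the last switch up to time $t\ge1$ gives
\[
\E^{\sigma'}_s[d(S_t)]\le Cr(t)+\sum_{u=1}^t\min\{\alpha(\delta_u),Cr(t-u)\}\le Cg_t\,r(\lfloor t/2\rfloor)+t^{-2}.
\]
Indeed, the $g_t-1$ indices with $W_u\le t$ satisfy $u\le t/2$, and the other terms sum to at most $t^{-2}$. Since $g_t\le1+\log_2t$, we obtain \eqref{eqn_prep1}.
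\end{prf}

Next, define the weights
\[
\omega_k:=\sum_{i\ge1}\frac{W_i}{(W_i+k)^2},\qquad k\ge1 .
\]
They satisfy
\begin{equation}\label{eqn_omega}
\omega_k\le\frac4k,\qquad \sum_{k=1}^u\omega_k\le2g_u,\qquad \sum_{k\ge1}\omega_k=\infty,\qquad \omega_{k+j}\ge\frac{\omega_k}4\quad(0\le j\le k).
\end{equation}
For the first bound, the terms with $W_i\le k$ and those with $W_i>k$ each sum to at most $2/k$. In the second sum, the index $i$ contributes at most $\min\{1,u/W_i\}$. In the third, it contributes at least $1/2$. The last bound holds term by term.

For $t\ge u$, define the \emph{forecasts} and the \emph{hazard} by
\[
f_{u,t}:=g_t\,\E^{\sigma'}[d(S_t)\mid H_u],\qquad h_u:=\sum_{k\ge1}\omega_kf_{u,u+k}\in[0,\infty].
\]
Split the last sum at $k=u$. By \eqref{eqn_prep1} and \eqref{eqn_omega},
\begin{equation}\label{eqn_Eh}
\E^{\sigma'}_s[h_u]\le\frac{\eps_u}{g_u}\Big(2g_ur_*(u)+\frac4{\lambda(u)}\sum_{k>u}\frac1{k(k+1)}\Big)\le6\eps_ur_*(u).
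\end{equation}

The feedback will continue a run of $\sigma'$ of age $u$ with a probability $c_u\le e^{-h_u}$. The next proposition chooses $c_u$ so that the length of a run has infinite mean and a law that does not depend on the starting state. This is the step that needs the iterated logarithm.

\begin{prp}\label{prp_life}
There are Borel functions $c_u=c_u(H_u)\in[0,1]$, $u\ge1$, and an integer $u_1\ge2$ such that:
\begin{enumerate}
\item[i)] on every history, $c_u\le e^{-h_u}$ and $c_1\cdots c_u\le(u+1)^{-1/2}$;
\item[ii)] on every history, $1-c_u\le h_u+2/u$ for $u\ge u_1$;
\item[iii)] $\E^{\sigma'}_s[c_1\cdots c_u]$ does not depend on $s$, and for $u\ge u_1$ it equals $K/u$ with a constant $K>0$.
\end{enumerate}
\end{prp}

\begin{prf}
Put $b_u:=\frac12\log\frac{u+1}u$ and $Z_0:=0$. For $u\ge1$, define
\[
Z_u:=\max\{0,\,Z_{u-1}+h_u-b_u\},\qquad \tilde c_u:=\exp\big(-\max\{h_u,\,b_u-Z_{u-1}\}\big).
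\]
Then
\begin{equation}\label{eqn_tilde}
e^{-h_u-b_u}\le\tilde c_u\le e^{-h_u},\qquad \tilde c_1\cdots\tilde c_u=(u+1)^{-1/2}e^{-Z_u}.
\end{equation}
We claim that
\begin{equation}\label{eqn_tight}
\sup_s\PP^{\sigma'}_s[Z_u>1]\to0\qquad\text{as }u\to\infty .
\end{equation}
Fix a large $u$ and put $\ell_v:=\log\frac{u+1}{v+1}$. Unrolling the recursion gives
\[
Z_u=\max_{0\le v\le u}Y_v,\qquad Y_v:=\sum_{j=v+1}^uh_j-\frac{\ell_v}2 .
\]

First consider the indices with $v+1<\sqrt{u+1}$. If $Y_v>1$ for one of them, then $\sum_{j=1}^uh_j>\frac14\log(u+1)$. By \eqref{eqn_Eh}, this sum has expectation $o(\log u)$. So the probability of this event tends to zero, uniformly in $s$.

Divide the remaining indices into groups $V_i$. The group $V_0$ is given by $\ell_v\le1$, and the group $V_i$, $i\ge1$, by $2^{i-1}<\ell_v\le2^i$. At most $1+\log_2\log(u+1)$ groups are non-empty. Let $v_i:=\min V_i$ and $u':=\lfloor\sqrt u\rfloor$. If $Y_v>1$ for some $v\in V_i$, then $\sum_{j=v_i+1}^uh_j>2^{i-2}$. On the other hand, \eqref{eqn_Eh} gives
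\[
\E^{\sigma'}_s\Big[\sum_{j=v_i+1}^uh_j\Big]\le\frac{6\eps_{u'}}{\lambda(u')}\,\ell_{v_i}\le\frac{6\eps_{u'}}{\lambda(u')}\,2^i .
\]
By Markov's inequality, all groups together contribute a probability of at most
\[
\frac{24\,\eps_{u'}\big(1+\log_2\log(u+1)\big)}{\lambda(u')}=O(\eps_{u'}).
\]
This proves \eqref{eqn_tight}.

Put $Q_u(s):=\E^{\sigma'}_s[\tilde c_1\cdots\tilde c_u]$ and $Q_0:=1$. By \eqref{eqn_tilde} and \eqref{eqn_tight}, we have $Q_{u-1}(s)\ge u^{-1/2}/6$ for all large $u$, uniformly in $s$. Also $1-\tilde c_u\le b_u+h_u$ and $\tilde c_1\cdots\tilde c_{u-1}\le u^{-1/2}$. Hence there is $u_1\ge2$ such that, for all $s$ and all $u\ge u_1$,
\[
1-\frac{Q_u(s)}{Q_{u-1}(s)}\le b_u+6\,\E^{\sigma'}_s[h_u]\le\frac1{2u}+36\eps_ur_*(u)\le\frac1u .
\]
For $1\le u<u_1$, Jensen's inequality gives
\[
\frac{Q_u(s)}{Q_{u-1}(s)}\ge Q_u(s)\ge\theta:=\exp\Big(-\sum_{j=1}^{u_1-1}\big(b_j+6\eps_jr_*(j)\big)\Big)>0 .
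\]
Put $\theta_u:=\theta$ for $u<u_1$ and $\theta_u:=1-1/u$ for $u\ge u_1$. Define
\[
c_u:=\tilde c_u\cdot\theta_u\,\frac{Q_{u-1}(S_0)}{Q_u(S_0)} .
\]
The factor that multiplies $\tilde c_u$ lies in $[\theta_u,1]$. So i) and ii) follow from \eqref{eqn_tilde}. Finally, $\E^{\sigma'}_s[c_1\cdots c_u]=\theta_1\cdots\theta_u$, which gives iii).
\end{prf}

\begin{dfn}\label{dfn_restart}
The \emph{restart feedback} stores a finite, possibly empty, list $(s_0,a_0,\dots,s_{u-1},a_{u-1})$. Together with the current state, the list forms a history $H_u$. If $u\ge1$, the feedback erases the list with probability $1-c_u(H_u)$, and we call this a \emph{restart}. It then draws an action from $\sigma'$, given the history formed by the remaining list and the current state. Finally, it appends the current state and this action to the list.
\end{dfn}

The following estimate holds for every content of the memory, however unlikely that content is under $\sigma'$.

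\begin{prp}\label{prp_forecast}
Let $\tau\in\{0,1,\dots,\infty\}$ be the time of the first restart. There is a sequence $\rho_n\to0$ such that, for all $s$, $m$ and $n\ge u_1$,
\begin{equation}\label{eqn_forecast}
\E_{s,m}[d(S_n);\tau\ge n]+\PP_{s,m}[\tau=n]\le\rho_n+\frac2n .
\end{equation}
\end{prp}

\begin{prf}
Put $\omega_0:=1$ and, for $n\ge2$,
\[
\rho_n:=\sup_{k\ge0}\frac{\omega_k}{\omega_{k+1}+\dots+\omega_{k+n-1}} .
\]
Fix $J\ge1$. By \eqref{eqn_omega}, the ratio is at most $4/J$ when $k\ge J$ and $n>J$. For each of the finitely many $k<J$, it tends to zero as $n\to\infty$. Hence $\rho_n\to0$.

Let $(s,m)$ form the history $H_u$, and put $t:=u+n$. Let $\E$ refer to the uninterrupted continuation of $\sigma'$ from $H_u$, with time counted from the beginning of $H_u$. Put $w_v:=c_u\cdots c_v$ for $v\ge u$, where $c_0:=1$, and put
\[
x_k:=\E[w_{t-1}f_{t,t+k}],\qquad k\ge0 .
\]
By Proposition~\ref{prp_life}~ii), the left-hand side of \eqref{eqn_forecast} equals
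\begin{equation}\label{eqn_lhs}
\E[w_{t-1}d(S_t)]+\E[w_{t-1}(1-c_t)]\le\sum_{k\ge0}\omega_kx_k+\frac2n .
\end{equation}

Let $u<v<t$. Since $c_v\le e^{-h_v}$, we have $w_{v-1}-w_v\ge w_vh_v$, with the convention $0\cdot\infty=0$. Since $w_v$ is a function of $H_v$ and $w_v\ge w_{t-1}$, the tower property gives
\[
\E[w_vf_{v,t+k}]=\E[w_vf_{t,t+k}]\ge x_k .
\]
Therefore
\[
1\ge\sum_{v=u+1}^{t-1}\E[w_{v-1}-w_v]\ge\sum_{v=u+1}^{t-1}\E[w_vh_v]\ge\sum_{k\ge0}x_k\sum_{j=1}^{n-1}\omega_{k+j}\ge\frac1{\rho_n}\sum_{k\ge0}\omega_kx_k .
\]
Together with \eqref{eqn_lhs}, this proves the claim.
\end{prf}

\begin{thm}[Feedback beyond summability]\label{thm_pos}
Let a chain with a compact state space be controllable in mean at a rate
\[
r(t)=o\Big(\frac1{t\log\log t}\Big).
\]
Then it has a uniform mean stabilizer, namely the randomized feedback with memory of Definition~\ref{dfn_restart}.
\end{thm}

\begin{prf}
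\emph{Convergence from an empty memory.} Start with the empty list. By Proposition~\ref{prp_life}~iii), the length of each run has the same conditional law, whatever happened before the run and wherever it starts. This length is almost surely finite and has infinite mean. So time $0$ and the restart times form a renewal process whose law does not depend on $s$. The probability $U_n$ of a renewal at time $n$ tends to zero.

Let $F_n:=\sup_s\E_{s,\varnothing}[d(S_n)]$. For $n\ge1$, split according to the last renewal strictly before time $n$. Proposition~\ref{prp_life}~i) and \eqref{eqn_prep1} give
\[
F_n\le\sum_{t=1}^nU_{n-t}\,\sup_s\E^{\sigma'}_s[c_1\cdots c_{t-1}\,d(S_t)]\le\eps_0\sum_{t=1}^nU_{n-t}\,t^{-3/2}.
\]
Hence $F_n\to0$ by dominated convergence.

\emph{Convergence from any memory.} On the event $\tau=j$, the closed loop evolves from time $j$ as if started with the empty list. Fix $J\ge1$ and let $n\ge u_1+J$. Separate the cases $\tau\ge n$, $n-J\le\tau<n$ and $\tau<n-J$. Proposition~\ref{prp_forecast} and $d\le1$ give
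\[
\bar d(s,n)\le\sum_{j=n-J}^n\Big(\rho_j+\frac2j\Big)+\sup_{i>J}F_i .
\]
Letting first $n\to\infty$ and then $J\to\infty$, we obtain
\begin{equation}\label{eqn_attr}
\sup_s\bar d(s,n)\to0 .
\end{equation}

\emph{Stability.} Let $(s,m)$ form the history $H_u$. If $u=0$ or $d(s)\le\delta_u$, then \eqref{eqn_prep2} gives $\E_{s,m}[d(S_1)]\le\alpha(d(s))$, whether or not a restart occurs. Otherwise put $D:=\E^{\sigma'}[d(S_{u+1})\mid H_u]$. Since $h_u\ge\omega_1g_{u+1}D$,
\[
\E_{s,m}[d(S_1)]\le\alpha(d(s))+De^{-\omega_1g_{u+1}D}\le\alpha(d(s))+\frac1{\omega_1g_{u+1}} .
\]
If $d(s)\le\min\{\delta_1,\dots,\delta_N\}$, this second case requires $u>N$. Since $g_u\to\infty$, it follows that $\bar d(s,1)\to0$ as $d(s)\to0$.

The same holds for $\bar d(s,n)$ with any fixed $n$, by induction. Indeed, suppose that $\bar d(s,n)\le\eps$ whenever $d(s)\le\delta$. Then $\bar d(s,n)\le\eps+d(s)/\delta$ for all $s$, and the Markov property of the closed loop gives $\bar d(s,n+1)\le\eps+\bar d(s,1)/\delta$. Large $n$ are covered by \eqref{eqn_attr}. So the feedback is stable in mean.

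Since $d$ is bounded, we now have $\bar d(s,t)\le\min\{\kappa(d(s)),\varphi(t)\}$ for some $\kappa\in\Kinf$ and some continuous $\varphi$ that decreases strictly to zero. Take $\beta(v,t):=\sqrt{\kappa(v)\varphi(t)}$.
\end{prf}

The iterated logarithm came from a union bound over the groups $V_i$. The next construction shows that this loss cannot be avoided, by placing a comparable probability in each group.

\begin{thm}[Sharpness on compact spaces]\label{thm_neg}
There is a chain with a compact state space and three actions that is controllable in mean at the rate $r_*(t)\sim1/(t\log\log t)$, and for which no feedback is stable in mean.
\end{thm}

\begin{prf}
\emph{The chain.} The actions are \emph{draw}, \emph{wait} and \emph{pay}. A \emph{ticket} is a finite, possibly empty, word in the letters $\mathsf w$ (wait) and $\mathsf p$ (pay). A state is either a triple $(y,\ell,\xi)$ or a \emph{released} state $(y,\infty)$. Here $y\in\{0,1\}$, the integer $\ell\ge1$ is a counter, and $\xi$ is a ticket of length at most $\ell$. We take
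\[
d(y,\ell,\xi)\in\big(y+2^{-\ell-1},\,y+2^{-\ell}\big],\qquad d(y,\infty)=y .
\]
The state space is compact, and its accumulation points are the two released states.

The next value of $y$ is $1$ if the action is pay, and $0$ otherwise. Released states stay released, and states with $\ell=1$ become released. At any other state, the counter decreases by one and the ticket changes as follows.
\begin{itemize}
\item Draw replaces the ticket by a random one, as described below.
\item Playing the first letter of a non-empty ticket deletes this letter. If it was the only letter, the ticket is \emph{completed} and the state becomes released.
\item In every other case, the ticket becomes empty and there is no release.
\end{itemize}
The kernel is weakly continuous, because $y$ is determined by the action and a large counter leads to a large counter or to a release.

Suppose that the counter equals $\ell$ just after a draw, and put $n:=\lfloor\log_2\ell\rfloor$. If $n<16$, the new ticket is empty. Otherwise an integer $J\in[\sqrt n,n/2]$ is chosen with probability $1/(J\Lambda_n)$. The normalizing constant satisfies $\Lambda_n\sim\frac12\log n$. Next, $I$ is chosen uniformly among the integers in $(2^{n-J},2^{n-J+1}]$. The new ticket is
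\[
\mathsf w^I(\mathsf{pw})^{2J},
\]
and we say that it has \emph{type} $(n,J)$. Since $4J\le2n\le2^{n/2}\le2^{n-J}$ and $J\ge4$, its length satisfies
\begin{equation}\label{eqn_length}
I+4J\le3\cdot2^{n-J}\le3\ell/16 .
\end{equation}

\emph{Controllability.} Let $\sigma$ draw at time $0$, then play the letters of the ticket, and wait when there is no letter to play. Start with the counter at $\ell+1$, where $\ell\ge2^{16}$. By \eqref{eqn_length}, the goal is reached by time $\ell/2$, and until then the counter is at least $\ell/2$.

At a time $t\ge1$, we have $y=1$ exactly when $t-I\in\{2,4,\dots,4J\}$. Given $J$, this has probability at most $2J\cdot2^{J-n}$. It is possible only if $2^{n-J}<t\le3\cdot2^{n-J}$, which holds for at most two values of $J$. Hence
\[
\E[d(S_t)]\le\frac{12}{t\Lambda_n}+2^{-\ell/2}\qquad(1\le t\le\ell/2),
\]
and $d(S_t)=0$ for larger $t$. There is a constant $c>0$ with $\Lambda_n\ge c\lambda(\ell)\ge c\lambda(t)$ in this range. So the bound is $O(r_*(t))$, uniformly in $\ell$. It also tends to zero as $\ell\to\infty$, uniformly in $t\ge1$. The finitely many remaining states reach the goal in bounded time, and $\sigma$ never leaves the goal. Thus \eqref{eqn_ctrl} holds with $r=r_*$.

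\emph{No feedback is stable.} Suppose that some feedback is stable in mean. A payment makes $d\ge1$ at the next step. So there is $n_0\ge16$ such that the feedback pays with probability at most $1/2$ whenever $y=0$ and the counter is at least $2^{n_0-1}$, whatever the memory contains. Enlarge $n_0$ so that
\[
\sum_{n\ge n_0}2^{1-\sqrt n}\le\frac12 .
\]

Start at $(0,\ell,\varnothing)$ with $\ell>2^{n_0}$. Say that a ticket \emph{matures} when its first $I$ letters have been played. Fix a type $(n,J)$ with $n\ge n_0$. Tickets of this type are issued only while the counter lies in $[2^n,2^{n+1})$. A ticket that matures is held for more than $2^{n-J}$ steps. Hence at most $2^J$ tickets of this type mature.

To complete a matured ticket, the feedback must make $2J$ payments at prescribed steps. Each of them follows a wait, so it is made from a state with $y=0$. By \eqref{eqn_length}, the counter is then at least $2^{n-1}$. Conditionally on the past at the time of maturing, the ticket is therefore completed with probability at most $2^{-2J}$. So the probability that some ticket with $n\ge n_0$ is completed is at most
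\[
\sum_{n\ge n_0}\ \sum_{J\ge\sqrt n}2^J\cdot2^{-2J}\le\sum_{n\ge n_0}2^{1-\sqrt n}\le\frac12 .
\]
On the complementary event, the counter reaches $2^{n_0}$ without a release. Hence
\[
\bar d\big((0,\ell,\varnothing),\,\ell-2^{n_0}\big)\ge2^{-2^{n_0}-2}\qquad\forall\ell>2^{n_0}.
\]
Since $d(0,\ell,\varnothing)\to0$, this contradicts stability.
\end{prf}

\begin{exm}
The rate $(t+1)^{-c}$, $c>0$, guarantees a mean stabilizer if and only if $c>1$. By Theorem~\ref{thm_neg}, this remains so for compact state spaces. A rate of order $1/(t\log t)$ guarantees a uniform mean stabilizer on compact state spaces, but does not guarantee even stability on general ones.
\end{exm}

\begin{rem}\label{rem_interval}
The counterexamples in Theorems~\ref{thm_sum}, \ref{thm_exp} and~\ref{thm_neg} extend to the interval spanned by $\states$. On each gap of $\states$, interpolate affinely between the transition laws at the two endpoints. The new kernel is weakly continuous and leads into $\states$, so the non-existence claims persist.

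Controllability persists too. In each example, the first action of $\sigma$ can be taken the same for all initial states. From a point in a gap, play this action, sample an endpoint from its conditional law given $S_1$, and continue as $\sigma$ would from that endpoint. For $t\ge1$, the resulting value of $\E[d(S_t)]$ is the affine interpolation of its values at the endpoints. This gives \eqref{eqn_ctrl} with the same rate.
\end{rem}

\subsection{Limits of the direct Lyapunov method}

We return to the mismatch between concave and convex bounds observed in \cite{OY}. For summable rates, Theorem~\ref{thm_sum} removes it, since the lower bound can be taken linear. Two examples show what happens otherwise.

\begin{exm}\label{exm_concave}
A Lyapunov function with concave bounds need not yield any feedback that is stable in mean. Take the chain from the proof of Theorem~\ref{thm_sum}, choosing in addition $M_\ell\ge\ell^4N_\ell$. Let $L(s)$ be the expectation of $\sum_t\sqrt{d(S_t)}$ when the controller starts at $s$ and always accepts. Then $L$ is finite, $L(0)=0$, and
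\[
L(x_{\ell,k})\le\frac1{\sqrt\ell}+\frac{N_\ell\sqrt{\ell+1}+\ell\sqrt{M_\ell}}{M_\ell}\to0\qquad\text{as }\ell\to\infty .
\]
So $L$ is continuous and satisfies \eqref{eqn_clf} with $\kappa_\low(v)=\nu(v)=\sqrt v$. Yet no feedback for this chain is stable in mean.
\end{exm}

\begin{exm}\label{exm_nolf}
At a non-summable rate, a Lyapunov function may fail to exist even without controls, on a compact space, and with no convexity required. We adapt the textbook example of convergence in mean without almost sure convergence. Put $\delta_n:=r(n)(1+2^{-n})/4$. Take the states $(y,n)$ with $y\in\{0,1\}$, $n\ge0$ and $d(y,n)=y+\delta_n$, and the limit states $0$ and $1$. The limit states lead to $0$. The state $(y,n)$ leads to $(1,n+1)$ with probability $\delta_{n+1}$, and to $(0,n+1)$ otherwise. From $s=(y,n)$,
\[
\E[d(S_t)]=2\delta_{n+t}\le\min\{2d(s),r(t)\}\qquad(t\ge1),
\]
so \eqref{eqn_ctrl} holds. By the second Borel--Cantelli lemma, a state with $y=1$ is reached almost surely. If $L$ satisfied \eqref{eqn_clf}, optional stopping would give $L(0,n)\ge\kappa_\low(1)$ for all $n$. This contradicts $L(0,n)\le\kappa_\up(\delta_n)\to0$. In particular, Theorem~\ref{thm_pos} cannot be proved by constructing a function as in \eqref{eqn_clf}.
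\end{exm}

\section{Conclusion}

For weakly continuous controlled Markov chains with compact action spaces, the passage from controllability in mean to feedback stabilization depends on the rate of convergence. Summability is the exact condition that guarantees a mean control Lyapunov function and a mean stabilizer. Exponential decay is the exact condition that guarantees a static uniform mean stabilizer. On compact state spaces, randomized restarts give a uniform mean stabilizer at every rate $o(1/(t\log\log t))$, and the little-$o$ cannot be replaced by big-$O$.

The restart feedback stores the whole history since its last restart. We have not determined whether a static randomized feedback suffices in Theorem~\ref{thm_pos}. Nor have we determined whether memory restores uniform convergence for all summable rates on non-compact spaces.

\end{document}
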